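\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Error Bound for Multi-layer Graphlet Sampling:\\
A Test Function Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The graphlet concentrations of a two-layer network can be estimated by a
random walk even when one layer cannot be crawled. Jiao, Xue, Chen and Xu
bounded the number of steps that such a walk needs to reach a prescribed
relative error. Their proof rests on a Chernoff bound for non-reversible
Markov chains, which holds nearly all of the difficulty. In this paper, we
prove their theorem from the definition of the mixing time in less than a
page. We write down one explicit test function and check one pointwise
inequality for it. The argument uses a geometric series, the bound
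$1-x\le e^{-x}$ and Markov's inequality. It needs no spectral gap and quotes
no concentration theorem. The resulting tail bound has explicit constants
and does not depend on the initial distribution.
\end{abstract}

\section{Introduction}

A person often belongs to two social networks at once, and the two networks
then form the layers of a single graph. The local structure of this graph is
described by the relative frequencies, or \emph{concentrations}, of its small
connected induced subgraphs, called \emph{graphlets}. Jiao, Xue, Chen and Xu
\cite{jiao} estimate the concentrations of 3-node graphlets when a crawler may
walk on one layer but can only inspect nearby nodes of the other. Their main
theorem \cite[Theorem~3]{jiao} says that on the order of
\[
K\,\frac{\tau}{\epsilon^2}\,\ln\frac{\|\phi\|_\pi}{\delta}
\]
steps give relative error $\epsilon$ with probability above $1-\delta$. Here
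$\tau$ is the mixing time, $\phi$ is the initial distribution, and $K$
(written $H/\Lambda$ in \cite{jiao}) measures the rarity of the graphlet. Our
aim is a short and complete proof of this theorem.

\textbf{Challenges.} The first difficulty is the linear dependence on $K$.
After normalization, the quantities being averaged have mean $1$ and range
$[0,K]$. An inequality that sees only the range gives $K^2$, which is much
worse for a rare graphlet. The second difficulty is that the walk remembers
its last three nodes and is not reversible. The only quantitative information
about it is a mixing time in total variation.

\subsection{Related work}

\noindent\textbf{Graphlet Sampling.}
A bound of the same form was proved for single-layer networks by Chen
\emph{et al.} \cite{chen}. Both \cite{chen} and \cite{jiao} obtain it from the
Chernoff bound of Chung, Lam, Liu and Mitzenmacher \cite{cllm}, which they
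quote. In \cite{jiao} it is applied once to the numerator of the estimator and
once to the denominator.

\noindent\textbf{Concentration for Markov Chains.}
The proof in \cite{cllm} splits the walk into $\tau$ subwalks and obtains a
spectral gap for them by time reversal. It then proves four operator estimates
in a weighted Euclidean norm and solves a coupled recursion, treating the two
tails separately. Lezaud \cite{lezaud} and Paulin \cite{paulin} obtain
variance-sensitive bounds from eigenvalue perturbation theory. Saks
\emph{et al.} \cite{saks} recently recovered the mixing-time scale by product
moments, while keeping the spectral reduction of \cite{cllm}.

There are short proofs of Hoeffding-type bounds, due to Glynn and Ormoneit
\cite{glynn} and to Kachaiev \cite{kachaiev}, but these bounds give $K^2$ here.
The inequality of Huang and Li \cite{huang} gives $K^{3/2}$. Zhu \cite{zhu}
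reaches the full Bernstein form under an $L^2$ gap condition. That proof
inverts a perturbed operator, shows by continuation that the inverse is
positive, and uses stationarity to pass from a generating function to a fixed
time. To apply it here, one must also relate the gap to $\tau$ and change the
initial distribution.

\noindent\textbf{Test Functions.}
The tools that we use are classical. The matrix $Z$ below is, up to a rank-one
term, the fundamental matrix of Kemeny and Snell \cite{kemeny}. It solves
Poisson's equation, on which \cite{glynn} is based. Bounding exponential
moments through a positive test function goes back at least to Donsker and
Varadhan \cite{dv}; see also the multiplicative drift conditions of
Kontoyiannis and Meyn \cite{km} and the positive resolvent in \cite{zhu}.
Test functions of the form ``one plus a small solution of Poisson's equation''
are familiar in stochastic stability \cite{kzy}. Clearing the denominator of a
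ratio estimator is Fieller's device \cite{fieller}. The step that we have not
seen elsewhere is to solve Poisson's equation for $h+\eta|h|$ instead of the
observable $h$. This choice is what gives the linear dependence on $K$.

\subsection{Our Contributions}

\noindent\textbf{Short Proof.}
One lemma, with an explicit test function, replaces the Chernoff bound of
\cite{cllm} and both lemmas of \cite{jiao}. There are no subwalks, time
reversal, eigenvalues, Taylor remainders or coupled recursions. A single
computation handles the numerator, the denominator and both tails.

\noindent\textbf{Explicit Guarantee.}
We bound the failure probability after $n$ steps by
$4\exp(-\epsilon^2n/(256K\tau))$ from any start. The proof in \cite{jiao} has
$648$ in place of $256$, and a prefactor proportional to $\|\phi\|_\pi$.

Section~\ref{sec:form} fixes the model. Section~\ref{sec:alg} describes the
estimator and states the theorem, and Section~\ref{sec:concl} concludes. The
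proofs are in the Appendix.

\section{Problem Formulation}\label{sec:form}

The model and the sampler are those of \cite{jiao}. We recall them so that
this paper can be read on its own.

\subsection{Network Model}

The network consists of two finite simple undirected graphs, a connected
\emph{blue} layer and a \emph{red} layer. A blue node and a red node that
represent the same person are identified. We write $B(y)$ and $R(y)$ for the
sets of neighbors of $y$ along blue and red edges, and $b_y$ and $r_y$ for
their sizes. Two nodes may be joined in both colors.

\subsection{Two-layer Graphlets}

Up to color-preserving isomorphism, there are fourteen connected 3-node
graphlets with at least one blue edge. Let $C_i$ be the set of induced
subgraphs of type $i$. The concentration of this type is
\[
d_i=\frac{|C_i|}{|C|},\qquad\text{where}\quad |C|=\sum_{l=1}^{14}|C_l|.
\]
Throughout, we fix a type $i$ with $|C_i|>0$. Table~\ref{tab:not} defines the
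remaining symbols.

\begin{table}[htbp]
\centering
\caption{Notations}\label{tab:not}
\begin{tabular}{cl}
\toprule
$W$, $P$, $\pi$ & state space, transition matrix and stationary distribution
of the walk\\
$S_1,S_2,\dots$ & the walk, with $S_1$ drawn from an arbitrary distribution
$\phi$\\
$\E_\pi[f]$ & $\sum_{S\in W}\pi(S)f(S)$\\
$\|\phi\|_\pi$ & $\sum_{S\in W}\phi(S)^2/\pi(S)$\\
$\alpha_l$ & number of states that induce a given subgraph of type $l$\\
$\alpha_{\min}$ & $\min_{1\le l\le14}\alpha_l$\\
$H$ & $\max_{S\in W}1/\pi(S)$\\
$\Lambda$ & $\min\{\alpha_i|C_i|,\ \alpha_{\min}|C|\}$\\
$K$ & $H/\Lambda$\\
\bottomrule
\end{tabular}
\end{table}

\section{Analysis of Sampling Algorithms}\label{sec:alg}

We first treat the node-by-node walk, for which the theorem is stated in
\cite{jiao}, and then turn to its variants.

\subsection{Node-by-node Random Walk}

A state is either a triple $(x,y,z)_B$ with $x,z\in B(y)$, or a triple
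$(x,y,z)_R$ with $x\in B(y)$ and $z\in R(y)$. From $(a,x,y)_B$, the walk moves
to a uniformly chosen one of the $b_y+r_y$ states that begin with $x,y$. From
$(x,y,z)_R$, it moves to a uniformly chosen one of the $b_y$ states
$(x,y,z')_B$.

\subsubsection{Estimator}
\mbox{}

\noindent\textbf{Stationary Distribution.}
With a normalizing constant $M$,
\begin{equation}\label{eq:pi}
\pi\big((x,y,z)_B\big)=\frac{1}{Mb_y},\qquad
\pi\big((x,y,z)_R\big)=\frac{1}{M(b_y+r_y)}.
\end{equation}
Appendix A checks this formula.

\noindent\textbf{Isomorphic States.}
Let $g_l(S)=1$ if the nodes of $S$ are distinct and induce a graphlet of type
$l$, and let $g_l(S)=0$ otherwise. The number $\alpha_l$ of states that induce
a given subgraph depends only on its type $l$, because states are defined by
colored adjacency. It is positive, because the subgraph has a blue edge and
the third node is adjacent to one end of that edge. Counting states gives
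\begin{equation}\label{eq:count}
\sum_{S\in W}g_l(S)=\alpha_l|C_l|\quad\text{for each }l,
\qquad\quad
\sum_{l=1}^{14}g_l(S)\le1\quad\text{for each }S.
\end{equation}

\noindent\textbf{Reweighting.}
After $n$ steps the sampler returns
\[
\hat d_i=\frac{\widehat{|C_i|}}{\sum_{l=1}^{14}\widehat{|C_l|}},
\qquad\text{where}\quad
\widehat{|C_l|}=\frac1n\sum_{j=1}^n\frac{g_l(S_j)}{\alpha_l\,\pi(S_j)}.
\]
The unknown constant $M$ cancels in the ratio.

\subsubsection{Error Bound}

As in \cite{jiao}, the chain is taken to be ergodic, and $\tau$ is its
$\zeta$-mixing time for some $\zeta\le1/8$. We use only that $\tau$ is a
positive integer with
\begin{equation}\label{eq:mix}
\max_{S\in W}\ \frac12\sum_{S'\in W}\big|P^\tau(S,S')-\pi(S')\big|\le\frac18 .
\end{equation}
The accuracy parameter satisfies $0<\epsilon\le1$, which the proof in
\cite{jiao} also requires. We say that the estimate \emph{fails} if
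$|\hat d_i-d_i|>\epsilon d_i$ or if the denominator of $\hat d_i$ is zero.

\begin{theorem}\label{thm:main}
For every initial distribution $\phi$, every $n\ge1$ and every
$0<\epsilon\le1$,
\begin{equation}\label{eq:tail}
\Pr(\text{the estimate fails})\le
4\exp\Big(-\frac{\epsilon^2\Lambda\,n}{256\,H\tau}\Big).
\end{equation}
Consequently, for every $0<\delta<1$ there is a constant $\xi$ such that
$n\ge\xi\frac{H}{\Lambda}\frac{\tau}{\epsilon^2}\ln\frac{\|\phi\|_\pi}{\delta}$
implies
\begin{equation}\label{eq:main}
\Pr\big((1-\epsilon)d_i\le\hat d_i\le(1+\epsilon)d_i\big)>1-\delta .
\end{equation}
One may take $\xi=256\ln(8/\delta)/\ln(1/\delta)$. In particular, $\xi=1024$
works for all $\delta\le1/2$.
\end{theorem}

The second assertion is Theorem~3 of \cite{jiao}. The full proof is in
Appendix B.

The idea is as follows. To bound the exponential moment of $\sum_jh(S_j)$, it
suffices to find a function $u$ within a small $\eta$ of $1$ such that
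$u-Pu\ge hu$. The unknown $u$ appears on both sides. However, every such $u$
satisfies $hu\le h+\eta|h|$, so it is enough to arrange
$u-Pu\ge h+\eta|h|$. A geometric series does this whenever the right side is
small and has nonpositive mean. The error term $\eta|h|$ is therefore charged
at its mean and not at its maximum, which saves a factor of $K$.

Theorem~3 of \cite{jiao} lets $\xi$ depend on $\delta$, and this cannot be
avoided as $\delta\to1$. With $\phi=\pi$, a fixed $\xi$ would eventually allow
$n=1$. A single sample can only return $0$ or $1$, so it always fails when
$\epsilon<1$ and $d_i<1/2$.

\subsection{Other Random Walks}

Appendix B uses nothing about the sampler except that it is a finite Markov
chain with a positive stationary distribution, satisfying \eqref{eq:mix} and
satisfying \eqref{eq:count} with positive coefficients. The proof in
\cite{jiao} rests on the same properties. Hence Theorem~\ref{thm:main} carries
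over, under the same hypotheses as there, to the edge-by-edge walk
\textsf{RWEbE} and to the variants \textsf{RWOMRN} and \textsf{RWMix}, each with
its own $\pi$, $\alpha_l$ and $\tau$. The number of layers and the size of the
graphlets play no role.

\section{Conclusion}\label{sec:concl}

We have derived the sample size bound for restricted graphlet sampling
directly from the mixing time, and have removed its dependence on the initial
distribution. The Markov chain enters through a single inequality for an
explicit test function. The argument treats an observable that is the same at
every step, which is all that the estimator needs. We do not claim the
extension in \cite{cllm} to observables that change with time.

\section*{Appendix}

\subsection*{A: Stationary Distribution}

This is the balance computation of \cite{jiao}. Fix $x\in B(y)$. Under
\eqref{eq:pi}, the $b_x$ states $(a,x,y)_B$ have total mass $1/M$. They
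therefore send mass $1/(M(b_y+r_y))$ to each state that begins with $x,y$. A
state $(x,y,z)_R$ receives nothing else, so its mass is preserved. A state
$(x,y,z)_B$ also receives a fraction $1/b_y$ of the mass of each of the $r_y$
states $(x,y,z')_R$. Its total is
\[
\frac{1}{M(b_y+r_y)}\Big(1+\frac{r_y}{b_y}\Big)=\frac{1}{Mb_y}.
\]
Hence $\pi P=\pi$.

\subsection*{B: Error Bound}

Functions on $W$ are column vectors, and their products and inequalities are
pointwise. We write $\|h\|=\max_S|h(S)|$. For a matrix, $\|\cdot\|$ is the
induced norm, namely the largest absolute row sum.

\begin{lemma}\label{lem}
Let $0<\eta\le1/3$, and let $h:W\to\mathbb R$ satisfy
$\|h\|\le\eta/(4\tau)$ and $\E_\pi\big[h+\eta|h|\big]\le0$. Then, for every
initial distribution and every $n\ge1$,
\[
\E\exp\Big(\sum_{j=1}^nh(S_j)\Big)\le2 .
\]
\end{lemma}

\begin{IEEEproof}
Let $\Pi$ be the matrix whose rows all equal $\pi$, so that
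$P\Pi=\Pi P=\Pi^2=\Pi$. By \eqref{eq:mix}, $\|P^\tau-\Pi\|\le1/4$. For $q\ge0$
and $0\le r<\tau$, the matrix $P^{q\tau+r}-\Pi=(P^r-\Pi)(P^\tau-\Pi)^q$ thus
has norm at most $2\cdot4^{-q}$. So the series $Z=\sum_{t\ge0}(P^t-\Pi)$
converges, and
\[
\|Z\|\le\tfrac83\tau\le3\tau,\qquad
(I-P)Z=\sum_{t\ge0}(P^t-P^{t+1})=I-\Pi .
\]
Define the test function
\[
u=1+Z\big(h+\eta|h|\big).
\]
Then $\|u-1\|\le3\tau\cdot\frac43\|h\|\le\eta$. In particular
$\frac23\le u\le\frac43$, and
\[
u-Pu\;=\;h+\eta|h|-\E_\pi\big[h+\eta|h|\big]\;\ge\;h+\eta|h|\;\ge\;hu .
\]
Hence $Pu\le(1-h)u\le e^{-h}u$. Put
$L_m=u(S_{m+1})\exp\big(\sum_{j=1}^mh(S_j)\big)$ for $m\ge0$. By the Markov
property, for $m\ge1$,
\[
\E[L_m\mid S_1,\dots,S_m]=(Pu)(S_m)\exp\Big(\sum_{j=1}^mh(S_j)\Big)\le L_{m-1}.
\]
Therefore
$\frac23\,\E\exp\big(\sum_{j=1}^nh(S_j)\big)\le\E L_n\le\E L_0\le\frac43$.
\end{IEEEproof}

\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
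Define
\[
f(S)=\frac{1}{|C_i|}\,\frac{g_i(S)}{\alpha_i\,\pi(S)},\qquad
w(S)=\frac{1}{|C|}\sum_{l=1}^{14}\frac{g_l(S)}{\alpha_l\,\pi(S)},
\qquad\text{so that}\quad
\frac{\hat d_i}{d_i}=\frac{\sum_{j=1}^nf(S_j)}{\sum_{j=1}^nw(S_j)} .
\]
By \eqref{eq:count}, both $f$ and $w$ have $\pi$-mean $1$ and take values in
$[0,K]$, where $K=H/\Lambda$. In particular $K\ge1$.

If the estimate fails, then
$\big|\sum_j(f-w)(S_j)\big|\ge\epsilon\sum_jw(S_j)$. This includes the case of
a zero denominator. Thus failure implies $\sum_jF(S_j)\ge\epsilon n/2$ for one
of the two functions
\[
F=\pm(f-w)-\epsilon w+\frac\epsilon2 .
\]
For either sign, $\E_\pi[F]=-\epsilon/2$ and $|F|\le f+2w+1$. The latter gives
$\E_\pi\big[|F|\big]\le4$ and $\|F\|\le4K$. Take
\[
\eta=\frac\epsilon8,\qquad \theta=\frac{\epsilon}{128K\tau},\qquad h=\theta F.
\]
Then $\|h\|\le\epsilon/(32\tau)=\eta/(4\tau)$ and
$\E_\pi\big[h+\eta|h|\big]\le\theta(-\epsilon/2+4\eta)=0$. By Lemma~\ref{lem}
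and Markov's inequality,
\[
\Pr\Big(\sum_{j=1}^nF(S_j)\ge\frac{\epsilon n}{2}\Big)
\le2e^{-\theta\epsilon n/2}=2\exp\Big(-\frac{\epsilon^2n}{256K\tau}\Big).
\]
Adding the bounds for the two signs proves \eqref{eq:tail}.

Finally, $\|\phi\|_\pi=1+\sum_S(\phi(S)-\pi(S))^2/\pi(S)\ge1$. With
$\xi=256\ln(8/\delta)/\ln(1/\delta)$, the hypothesis on $n$ therefore gives
$n\ge256K\tau\epsilon^{-2}\ln(8/\delta)$. By \eqref{eq:tail}, the estimate then
fails with probability at most $\delta/2<\delta$, which proves \eqref{eq:main}.
\end{IEEEproof}

\end{document}
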